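# Sharp Error Bounds for a Time Optimal Path Parametrization Algorithm under a One-Sided Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time optimal path parametrization asks how fast an agent with limited actuation can move along a prescribed curve. Spasojevic, Murali and Karaman showed, without a rate, that the backward-forward algorithm converges for convex problems satisfying Lipschitz and nondegeneracy assumptions. We prove an explicit error bound on sufficiently fine grids under weaker hypotheses. The constraint sets must be compact and piecewise uniformly continuous in Hausdorff distance, and lowering the squared speed by $x$ must remove at most $\phi(x)$ from either end of the interval of available accelerations. For each concave modulus $\phi$, the bound is optimal in the worst case on uniform grids, up to a constant. Convergence holds for the whole class exactly when $\phi$ satisfies Osgood's condition. For convex problems in which the agent can stand still with a margin, we also obtain an exactly feasible motion with a relative error bound on its traversal time.

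## I. Introduction

In time optimal path parametrization, the curve that an agent must follow is given and only its timing is to be chosen. A manipulator moving between two resting poses is a typical case. Its speed is limited by the torques available at each point of the curve, and the aim is to arrive as early as possible.

Early methods assembled the optimal speed profile from arcs of extreme acceleration [1]. Later work used the squared speed as the unknown, which turns many instances into convex programs [2], [3]. Faster methods sweep through a grid once in each direction [4], [5]. We study the backward-forward algorithm of Pham and Pham [4], in the form given in [6].

Many guarantees concern the discretized problem. For polytopic constraints with finitely many zero-inertia points, [4] bounds the gap to the *discrete* optimum by a multiple of the step. The exact method of [5] and the recent guarantees of [7] also refer to discrete problems. The continuous problem is solved in [8] when the acceleration limits do not depend on speed, and [9] proves convergence of discretizations for a related vehicle model.

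The closest result is Theorem 5 of Spasojevic, Murali and Karaman [6], which shows that the algorithm converges to the continuous optimum. It assumes that the acceleration limits are continuous and are Lipschitz away from the speed bounds, that the constraints are convex, and that the greatest and least feasible profiles never meet. It gives no rate. Its hypotheses exclude starting from rest, nonconvex power limits, and the discontinuities that zero-inertia points can cause.

We work with compact constraint sets that are piecewise uniformly continuous in Hausdorff distance, and with grids containing the breakpoints. Let $\Delta$ be the step, $\omega$ the Hausdorff modulus, $B$ a bound on the slope of the squared speed, and $\delta=\omega(\Delta)+B\Delta$. Our contributions are as follows.

1. Under a one-sided *slow-down condition* with modulus $\phi$, we bound the error explicitly on fine grids (Theorem 2). Convexity and separation of feasible profiles are not required. The bound is $O(\delta)$ when $\phi$ is linear, which includes every problem covered by [6].
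2. For convex problems with separated feasible profiles, the constant is polynomial in the data (Theorem 3). For convex problems with a margin at rest, rescaling the output gives an exactly feasible motion whose duration is within a factor $1+O(\delta)$ of the minimum (Theorem 4). This covers rest-to-rest motion, friction cones and zero-inertia arcs.
3. On uniform grids, no procedure using the same samples has a better worst-case order. If $\phi$ violates Osgood's condition, the algorithm fails to converge on a fixed problem (Theorem 5).
4. Without the slow-down condition, we give an exact criterion for stable convergence under interior regularity assumptions. We also show that inflating the constraints gives convergence for every feasible problem (Theorem 6).

Several ideas come from the theory of differential inclusions. For linear $\phi$, our condition is a scalar one-sided Lipschitz condition. Its use for Euler schemes, and the use of perturbations in both state and velocity, go back to [10]–[12]. First order convergence under smooth state constraints is proved in [13], and inflated schemes are studied in [14]. Here the speed bound need not be smooth, and we must control one particular greedy trajectory. Lemma 2 does this by showing that the errors of the two sweeps do not compound.

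Sections II and III give preliminaries and define the problem. Section IV describes the optimum and Section V the algorithm. Section VI proves the main bound. Sections VII–IX treat convex problems, lower bounds, and problems without the slow-down condition.

## II. Preliminaries on Moduli

**Definition 1.** A *modulus* is a continuous, concave, nondecreasing function $\phi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is *Osgood* if $\int_0^1 dy/\phi(y)=\infty$. For $x>0$ and $t\ge0$, define $\Psi_t(x)$ by
$$\int_x^{\Psi_t(x)}\frac{dy}{\phi(y)}=t .$$

Thus $\Psi$ is the flow of $y'=\phi(y)$, the comparison function in Bihari's inequality [15]. A modulus is subadditive and satisfies $\phi(cx)\le c\phi(x)$ for $c\ge1$. We use three properties.

1. $\Psi_t(x)$ increases in $t$ and $x$, and $\Psi_{t+\tau}(x)\ge\Psi_t(x)+\tau\phi(\Psi_t(x))$ for $\tau\ge0$.
2. $\Psi_t(cx)\le c\Psi_t(x)$ for $c\ge1$.
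3. For $t>0$, $\Psi_t(x)\to0$ as $x\downarrow0$ if and only if $\phi$ is Osgood.

The second follows by substituting $cy$ for $y$ in the integral, and the others are immediate. If $\phi(x)=Lx$, then $\Psi_t(x)=e^{Lt}x$. If $\phi(x)=Lx\log(1/x)$ near $0$, then $\Psi_t(x)=x^{\exp(-Lt)}$ for small $x$.

We write $d_H$ for Hausdorff distance in the maximum norm of $\mathbb R^2$. Recall also that a $B$-Lipschitz function is within $B\tau/2$ of its chord over an interval of length $\tau$.

## III. Problem Definition

Let $s\in[a,b]$ be the path parameter and put $\ell=b-a$. Write $h=\dot s^2$ and $u=dh/ds$. Limits on velocity, torque and contact force typically take the form [4]
$$\mathbf a(s)u+\mathbf b(s)h+\mathbf c(s)\in\mathcal C,\qquad h\ge0, \tag{1}$$
with $\mathcal C$ closed and convex. Zero-inertia points are those at which the coefficient of $u$ in some constraint vanishes.

More generally, we consider constraint sets
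$$\Omega(s)=\{(h,u): B_l(s)\le h\le B_u(s),\ f^-(s,h)\le u\le f^+(s,h)\}.$$
The following assumptions hold throughout.

- **(A1)** Each $\Omega(s)$ is compact, $0\le B_l\le B_u$, and $-B\le f^-\le f^+\le B$ for a constant $B>0$.
- **(A2)** There are a modulus $\omega$ and finitely many *pieces* $[a,t_1),\dots,[t_k,b]$ of positive length, partitioning $[a,b]$, such that $d_H(\Omega(s),\Omega(t))\le\omega(|s-t|)$ whenever $s,t$ lie in one piece.

Given $c_a,c_b\in[0,\infty]$, problem $P$ is to minimize
$$J(h)=\int_a^b\frac{ds}{\sqrt{h(s)}}$$
over Lipschitz functions satisfying
$$(h(s),h'(s))\in\Omega(s)\ \text{ a.e.},\qquad h(a)\le c_a,\qquad h(b)\le c_b. \tag{2}$$
Such functions are *feasible*. Rest-to-rest motion corresponds to $c_a=c_b=0$.

We call $P$ *convex* if every $\Omega(s)$ is convex. We call it *continuous* if $B_l$, $B_u$ and $f^\pm$ are continuous. In the latter case (A2) holds with one piece, since $\Omega(s)$ is the image of $[0,1]^2$ under a jointly continuous map. The differential constraint in (2) is then equivalent, by integration, to the Dini inequalities used in [6].

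**Example.** In (1), suppose that the coefficients are Lipschitz, that the sets $\Omega(s)$ are uniformly bounded, and that $\mathcal C$ contains a ball of fixed radius $\kappa>0$ about each $\mathbf c(s)$. A point of $\Omega(s)$ violates (1) at $t$ by at most $\epsilon=O(|s-t|)$. Multiplying it by $\kappa/(\kappa+\epsilon)$ gives a point of $\Omega(t)$. Hence $\omega$ can be taken linear, wherever the components of $\mathbf a$ vanish.

## IV. Characterization of the Optimum

This section shows that the optimum is the greatest feasible function, and that nearly feasible functions cannot exceed it by much. Versions of these facts appear in [6], [8]. We need them for a relaxation that perturbs speed as well as acceleration.

**Definition 2.** For $\xi\ge0$, let $\Omega_\xi(s)$ consist of the pairs $(h,v)$ for which there are *witnesses* $p,q\in[B_l(s),B_u(s)]$ with
$$|p-h|\le\xi,\qquad |q-h|\le\xi,\qquad f^-(s,p)-\xi\le v\le f^+(s,q)+\xi .$$
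A function is *$\xi$-feasible* if it is $B$-Lipschitz and satisfies (2) with $\Omega_\xi$ in place of $\Omega$.

We have $\Omega_0=\Omega$. For fixed $s$, compactness of $\Omega(s)$ makes the relation $(h,v)\in\Omega_\xi(s)$ closed in $(\xi,h,v)$. For fixed $s,\xi,h$, the allowed values of $v$ form a closed interval. The functions $B_l,B_u$ are uniformly continuous on each piece, so a $\xi$-feasible $g$ satisfies $B_l-\xi\le g\le B_u+\xi$ everywhere.

**Lemma 1.**

a) Let $s,t$ lie in one piece and $(h,v)\in\Omega_\xi(s)$. Then $(\tilde h,v)\in\Omega_{\xi'}(t)$ for $\xi'=\xi+\omega(|s-t|)+|h-\tilde h|$.

b) If $g$ is $\xi$-feasible and $[s,s+\tau)$ lies in one piece, then
$$\Big(g(s),\frac{g(s+\tau)-g(s)}{\tau}\Big)\in\Omega_{\xi+\omega(\tau)+B\tau}(s).$$

c) If $\Omega(s)$ is convex, then $\Omega_\xi(s)=\Omega(s)+[-\xi,\xi]^2$.

*Proof.* (a) Replace $(p,f^-(s,p))$ and $(q,f^+(s,q))$ by nearest points of $\Omega(t)$.

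(b) By (a), $(g(s),g'(t))$ lies in the stated set for almost every $t\in[s,s+\tau)$. Average over $t$.

(c) The inclusion $\supseteq$ is clear. Conversely, the segment from $(p,f^-(s,p))$ to $(q,f^+(s,q))$ lies in $\Omega(s)$. Its first coordinate stays within $\xi$ of $h$, and its second takes a value in $[v-\xi,v+\xi]$. ∎

**Theorem 1.**

a) If $g_k$ is $\xi_k$-feasible and $\xi_k\to0$, then a subsequence converges uniformly to a feasible function.

b) If $P$ is feasible, it has a pointwise greatest feasible function $\overline h$, which minimizes $J$.

c) In the situation of (a), $\limsup_k\max_s\,(g_k(s)-\overline h(s))\le0$.

*Proof.* (a) The Arzelà–Ascoli theorem gives a $B$-Lipschitz subsequential limit $g$ satisfying the end conditions. Let $s$ be a point of differentiability of $g$ in the interior of a piece. Apply Lemma 1(b) to $g_k$, let $k\to\infty$, and then let $\tau\downarrow0$. Closedness gives $(g(s),g'(s))\in\Omega(s)$.

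(b) The feasible set is compact by (a). It is closed under pairwise maxima, because two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. A feasible function maximizing $\int h$ is therefore the greatest one.

(c) This follows from (a) and (b). ∎

## V. Algorithm

A *discretization* $D$ is a sequence $a=s_0<\dots<s_n=b$ that contains the endpoints of the pieces. Put
$$\Delta_i=s_{i+1}-s_i,\qquad \Delta=\max_i\Delta_i,\qquad \delta=\delta(D)=\omega(\Delta)+B\Delta .$$
For $h<B_l(s)$ we set $f^\pm(s,h)=f^\pm(s,B_l(s))$. Define
$$T_i^\pm(h)=h+\Delta_if^\pm(s_i,h),\qquad h\le B_u(s_i).$$

> **Algorithm 1 (backward-forward algorithm [4], [6]).**
> 1. Set $\beta_n=\min\{B_u(b),c_b\}$.
> 2. For $i=n-1,\dots,0$, set $\beta_i=\max\{h\le B_u(s_i):T_i^-(h)\le\beta_{i+1}\}$.
> 3. Set $\hat h_0=\min\{\beta_0,c_a\}$.
> 4. For $i=0,\dots,n-1$, set $\hat h_{i+1}=\min\{\beta_{i+1},T_i^+(\hat h_i)\}$.

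By (A1), $T_i^-$ is lower semicontinuous and $T_i^+$ is upper semicontinuous. In particular, the maxima exist. The extension below $B_l$ only ensures that the algorithm always returns a sequence. It has no effect when $\hat h_i\ge B_l(s_i)$ for all $i$.

Let $\hat h$ be the piecewise linear interpolant of the output, and $\hat v_i$ its slope on $[s_i,s_{i+1}]$. The output is *admissible* if $\hat h_i\ge B_l(s_i)$ for all $i$ and $(\hat h_i,\hat v_i)\in\Omega(s_i)$ for $i<n$. Its *error* is $\|\hat h-\overline h\|_\infty$, which dominates the error at the nodes considered in [6].

The maps $T_i^\pm$ need not be monotone. Nevertheless, the two sweeps can be estimated separately. Consider sequences with $z_i,w_i\le B_u(s_i)$ for all $i$.

- $(z_i)$ is a *backward barrier* if $z_n\le c_b$ and $T_i^-(z_i)\le z_{i+1}$ for $i<n$.
- $(w_i)$ is a *forward barrier* if $w_0\le c_a$ and $T_i^+(h)\ge w_{i+1}$ for $i<n$ and all $h\in[w_i,B_u(s_i)]$.

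**Lemma 2.** For any such barriers, $\hat h_i\ge\min\{z_i,w_i\}$ for all $i$.

*Proof.* Backward induction gives $\beta_i\ge z_i$. We show by forward induction that $\hat h_i=\beta_i$ or $\hat h_i\ge w_i$. This is clear for $i=0$.

Suppose it holds for $i$, and that $\hat h_{i+1}<\beta_{i+1}$. Then $\hat h_{i+1}=T_i^+(\hat h_i)$. If $\hat h_i=\beta_i$, upper semicontinuity gives $T_i^-\le T_i^+<\beta_{i+1}$ near $\beta_i$. Maximality then forces $\beta_i=B_u(s_i)\ge w_i$. So $\hat h_i\ge w_i$ in either case, and hence $\hat h_{i+1}\ge w_{i+1}$. ∎

A special case will be used twice. Let $(y_i)$ satisfy $y_i\le B_u(s_i)$ and both end conditions, and let its slopes $v_i=(y_{i+1}-y_i)/\Delta_i$ satisfy
$$(y_i+x,v_i)\in\Omega(s_i)\qquad\text{for } 0\le x\le2\delta,\ i<n. \tag{3}$$
Then $(y_i)$ is a barrier of both kinds, so $\hat h_i\ge y_i$. Indeed, (3) handles $h\le y_i+2\delta$, and for larger $h$ we have $T_i^+(h)\ge y_i+\delta\ge y_{i+1}$.

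**Lemma 3.**

a) For $i<n$, $|\hat v_i|\le B$. If $\hat h_i\ge B_l(s_i)-2\delta$, then $(\hat h_i,\hat v_i)\in\Omega_{2\delta}(s_i)$.

b) If $\hat h_i\ge B_l(s_i)$ for all $i$, then $\hat h$ is $3\delta$-feasible.

c) If $P$ is feasible, then $\max\{\hat h,\overline h\}$ is $3\delta$-feasible.

*Proof.* (a) Always $\hat v_i\le f^+(s_i,\hat h_i)\le B$. If $\hat v_i\ge f^-(s_i,\hat h_i)$, put $p=\hat h_i$. Otherwise $\hat h_{i+1}=\beta_{i+1}\ge T_i^-(\beta_i)$, so
$$\hat v_i\ge f^-(s_i,\beta_i)+(\beta_i-\hat h_i)/\Delta_i ,$$
and we put $p=\beta_i$. In both cases $0\le p-\hat h_i\le2B\Delta_i$ and $\hat v_i\ge f^-(s_i,p)\ge-B$. Take $\max\{p,B_l(s_i)\}$ and $\max\{\hat h_i,B_l(s_i)\}$ as witnesses.

(b) Combine (a) with Lemma 1(a).

(c) If $\hat h(s)>\overline h(s)$ at some $s\in[s_i,s_{i+1})$, then $\hat h_i\ge\overline h(s_i)-2B\Delta\ge B_l(s_i)-2\delta$. As in (b), $(\hat h(s),\hat v_i)\in\Omega_{3\delta}(s)$. On the remaining set, the maximum has the value and derivative of $\overline h$ almost everywhere. ∎

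## VI. Rate of Convergence

We now prove the main error bound. Its hypothesis limits how much acceleration or braking the agent can lose by slowing down. It places no limit on how much can be gained.

**Definition 3.** Let $\phi$ be a modulus and $r\in(0,\infty]$. A feasible problem satisfies the *slow-down condition* $S(\phi,r)$ if
$$f^+(s,h)\ge f^+(s,p)-\phi(p-h),\qquad f^-(s,h)\le f^-(s,p)+\phi(p-h) \tag{4}$$
whenever $\overline h(s)-r\le h\le p\le B_u(s)$.

It suffices to check (4) for $h\ge B_l(s)$. Limits that are uniformly Lipschitz in $h$ satisfy it with linear $\phi$ and $r=\infty$. So does any pair with $f^+$ nonincreasing and $f^-$ nondecreasing in $h$, even if it has jumps. An example is a friction circle combined with a power limit $u\le c/\sqrt h$, which is in general neither convex nor Lipschitz.

**Theorem 2.** Let $P$ be feasible and satisfy $S(\phi,r)$. Let $D$ be a discretization for which
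$$E:=4(4+\ell)\,\Psi_\ell(\delta)\le r .$$

a) The output satisfies $\|\hat h-\overline h\|_\infty\le E$. In particular, if $\phi$ is Osgood, the error tends to zero with $\Delta$.

b) If $\phi(x)=Lx$, then $E=4(4+\ell)e^{L\ell}\delta$. If in addition $L\Delta\le1$ and $\overline h-B_l\ge E$, the output is admissible.

Both sides of the estimate will follow from one lemma.

**Lemma 4.** Let $g$ be $\xi$-feasible, $\eta\ge\xi+\delta$, and $R=\Psi_\ell((4+\ell)\eta)$. Suppose (4) holds whenever
$$g(s)-R\le h\le p\le\min\{g(s)+\eta,B_u(s)\}.$$
Then $\hat h\ge g-R$ on $[a,b]$.

*Proof.* Let $y_i=g(s_i)$, with slopes $v_i$. We have $y_i-\eta\le B_u(s_i)$, $|v_i|\le B$ and $B\Delta\le\eta$. By Lemma 1(b), $(y_i,v_i)\in\Omega_\eta(s_i)$. Applying (4) to the witnesses gives, for $\eta\le x\le R$,
$$\begin{aligned}f^-(s_i,y_i-x)&\le v_i+\eta+\phi(x+\eta),\\ f^+(s_i,y_i-x)&\ge v_i-\eta-\phi(x+\eta).\end{aligned} \tag{5}$$
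Define $e(t)=\Psi_t((4+\ell)\eta)-(\ell-t)\eta$. It increases from $e(0)=4\eta$ to $e(\ell)=R$. Property 1 gives
$$e(t+\tau)\ge e(t)+\tau\big(\eta+\phi(e(t))\big). \tag{6}$$

*Backward barrier.* Put $z_i=y_i-x_i$, where $x_n=\eta$ and
$$x_i=x_{i+1}+\Delta_i\min\{2B,\ \eta+\phi(x_{i+1}+3\eta)\}.$$
Induction and (6) give $x_i+3\eta\le e(b-s_i)$. Also $x_i+\eta\le x_{i+1}+3\eta$. Thus (5), together with the trivial bound $f^--v_i\le2B$, yields
$$\Delta_i\big(f^-(s_i,z_i)-v_i\big)\le x_i-x_{i+1}.$$
This is the inequality $T_i^-(z_i)\le z_{i+1}$.

*Forward barrier.* Put $w_i=y_i+\eta-e(s_i-a)$, so that $w_i\le y_i-3\eta$. Let $h=y_i-x\in[w_i,B_u(s_i)]$. If $x\le\eta$, then
$$T_i^+(h)\ge y_{i+1}-\eta-2B\Delta\ge w_{i+1}.$$
Otherwise $\eta<x\le e(s_i-a)-\eta$, and (5) and (6) give
$$T_i^+(h)\ge y_{i+1}-x-\Delta_i\big(\eta+\phi(x+\eta)\big)\ge w_{i+1}.$$

Both barriers are at least $y_i+\eta-R$, so by Lemma 2 the same holds for $\hat h_i$. Interpolating between nodes loses at most $B\Delta/2\le\eta$. ∎

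*Proof of Theorem 2.* (a) Take $\eta=4\delta$. By Property 2, the number $R$ of Lemma 4 is at most $E\le r$. The lemma applied to $\overline h$ gives $\hat h\ge\overline h-E$.

For the other side, put $g=\max\{\hat h,\overline h\}$, which is $3\delta$-feasible by Lemma 3(c). Choose discretizations $D_k$ with $\delta(D_k)\le\delta$ and $\delta(D_k)\to0$, and let $\hat h^k$ be their outputs. Since $g\ge\overline h$, Lemma 4 applies to $g$ on every $D_k$ with the same $\eta$. Hence
$$\max\{\hat h^k,\overline h\}\ge g-E .$$
The left side is $3\delta(D_k)$-feasible. Theorem 1(c) therefore gives $\overline h\ge g-E\ge\hat h-E$.

(b) By (a), $\hat h_i\ge B_l(s_i)$. By (4) and $L\Delta\le1$, the map $T_i^-$ is nondecreasing on $[\hat h_i,\beta_i]$, so $T_i^-(\hat h_i)\le\beta_{i+1}$. Consequently $T_i^-(\hat h_i)\le\hat h_{i+1}\le T_i^+(\hat h_i)$. ∎

**Corollary 1.** Let $P$ be feasible and convex, with $\overline h-B_l\ge\gamma>0$. For all sufficiently fine discretizations, the output is admissible and its error is $O(\omega(\Delta)+\Delta)$.

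*Proof.* For $B_l(s)+\gamma/2\le h<p\le B_u(s)$, concavity of $f^+(s,\cdot)$ gives
$$\frac{f^+(s,p)-f^+(s,h)}{p-h}\le\frac{f^+(s,h)-f^+(s,B_l(s))}{h-B_l(s)}\le\frac{4B}{\gamma}. \tag{7}$$
The same holds for $-f^-$. Apply Theorem 2 with $L=4B/\gamma$ and $r=\gamma/2$. ∎

Theorem 5 of [6] concerns continuous convex problems in which $\overline h$ lies strictly above another feasible function. Corollary 1 contains it, adds a rate, and dispenses with its Lipschitz hypothesis.

## VII. Convex Problems

The constant in Corollary 1 is exponential in $B\ell/\gamma$. We first remove this dependence under the separation hypothesis of [6].

**Theorem 3.** Let $P$ be convex, and let $\underline h$ be feasible with $\overline h-\underline h\ge\gamma>0$. Put $K=1+10B/\gamma$ and $\Theta=4(3+K\ell)\delta/\gamma$. If $\Theta\le1/2$, the output is admissible and, for all $i$,
$$|\hat h_i-\overline h(s_i)|\le2\Theta\,\big(\overline h(s_i)-\underline h(s_i)\big).$$

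*Proof.* Fix $\eta=4\delta(D)$ and $g=\max\{\hat h,\overline h\}$. We claim that on $D$, and on every refinement of $D$, the output is at least $(1-\Theta)g+\Theta\underline h$ at the nodes.

On such a grid, put $k_i=g(s_i)-\underline h(s_i)\ge\gamma$ and $y_i(\theta)=g(s_i)-\theta k_i$, with slopes $v_i(\theta)$. Lemmas 3(c), 1(b) and 1(c) show that $(y_i(\theta),v_i(\theta))\in\Omega_\eta(s_i)$ for $0\le\theta\le1$.

Let $\eta/k_i\le\theta\le1/2$ and $h=y_i(\theta)$. Then $h\ge B_l(s_i)+\gamma/2$. For $\theta'=\theta-\eta/k_i$, the witnesses lie in $[h,h+2\eta]$, and $|v_i(\theta')-v_i(\theta)|\le2B\eta/\gamma$. Thus (7) gives
$$f^-(s_i,h)\le v_i(\theta)+K\eta,\qquad f^+(s_i,h)\ge v_i(\theta)-K\eta .$$
Since $k_{i+1}\ge\gamma$, it follows that
$$T_i^-(h)\le y_{i+1}(\theta-K\eta\Delta_i/\gamma),\qquad T_i^+(h)\ge y_{i+1}(\theta+K\eta\Delta_i/\gamma).$$
For $h\ge g(s_i)-\eta$ we have instead $T_i^+(h)\ge g(s_{i+1})-3\eta$.

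Put $\vartheta(t)=(3+Kt)\eta/\gamma$, which is at most $\Theta$ on $[0,\ell]$. These inequalities show that $y_i(\vartheta(b-s_i))$ is a backward barrier and $y_i(\vartheta(s_i-a))$ is a forward barrier. Lemma 2 proves the claim.

On $D$, the claim gives the lower bound. On refinements with step tending to zero, Lemma 3(c) and Theorem 1(c) give $\overline h\ge(1-\Theta)\hat h+\Theta\underline h$ at the nodes of $D$, which implies the upper bound. Finally, $\hat h_i\ge B_l(s_i)+\gamma/2$ and $4B\Delta/\gamma\le1$, so admissibility follows as in Theorem 2(b). ∎

When the speed vanishes, an additive error bound does not control $J$. The next theorem gives a relative bound if the agent can stand still with a margin, an assumption also made in [5].

**Theorem 4.** Suppose $\Omega(s)=C(s)\cap\{h\ge0\}$, where each $C(s)$ is convex and contains $[-\sigma,\sigma]^2$ for a fixed $\sigma>0$. Put
$$m=\sigma\min\{1,\ell/3\},\qquad \lambda=1+5\delta/m,$$
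and assume $\lambda\le2$. For any $c_a,c_b\in[0,\infty]$, the output is admissible, $\hat h/\lambda$ is feasible for $P$, and
$$\lambda^{-2}\,\overline h\le\hat h\le\lambda\overline h,\qquad J(\hat h/\lambda)\le\lambda^{3/2}J(\overline h)<\infty .$$

*Proof.* The function $\sigma\min\{1,s-a,b-s\}$ is feasible and has finite cost. By Lemma 1(c), a point of $\Omega_{5\delta}(s)$ is a point of $C(s)$ plus $\lambda-1$ times a point of $[-m,m]^2$. Convexity gives
$$(h,v)\in\Omega_{5\delta}(s),\ h\ge0\quad\Longrightarrow\quad (h,v)/\lambda\in\Omega(s). \tag{8}$$

Put $y_i=\overline h(s_i)/\lambda$, with slopes $v_i$. For $0\le x\le2\delta$, Lemma 1 and $\lambda\le2$ give $\lambda(y_i+x,v_i)\in\Omega_{5\delta}(s_i)$. By (8), condition (3) holds, so $\hat h_i\ge y_i\ge0$.

The convex function $T_i^-$ is at most $\beta_{i+1}$ at $y_i$ and at $\beta_i$, and therefore at $\hat h_i$. This proves admissibility. By Lemma 3(b) and (8), $\hat h/\lambda$ is feasible, so $\hat h\le\lambda\overline h$.

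Let $\chi$ be the piecewise linear interpolant of $\overline h$. We know that $\hat h\ge\chi/\lambda$, and it remains to prove $\chi\ge\overline h/\lambda$. Fix a cell $[s_i,s_{i+1}]$. If $\overline h\ge m/2$ throughout the cell, then $\overline h\le\chi+\delta/2\le\lambda\chi$ there.

Suppose instead that $\overline h<m/2$ somewhere in the cell. Since $\sigma\le B$, we have $\Delta\le\ell/15$. Thus $b-s_{i+1}\ge\ell/3$ or $s_i-a\ge\ell/3$. In the first case, let $u$ be the essential supremum of $\overline h{}'$ on the cell, and define a continuous function $g$ as follows.

- On $[a,s_i]$, it equals $\overline h$.
- On the cell, it has slope $u$.
- After the cell, it has slope $-\sigma$ until it reaches zero, and then stays at zero.

On the cell, $\overline h\le g\le m/2+2\delta\le m$. So the last portion satisfies the constraints and $g(b)=0$. For $t,t'$ in the cell, $|g(t)-\overline h(t')|\le2B\Delta$. Lemma 1(a) and closedness then give $(g(t),u)\in\Omega_{2\delta}(t)$ in the interior of the cell.

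By (8), $g/\lambda$ is feasible, so $g/\lambda\le\overline h$. Since $g$ is affine on the cell, $\chi\ge g/\lambda\ge\overline h/\lambda$ there. The second case is the mirror image, with the essential infimum of $\overline h{}'$ as slope.

Finally, $\hat h/\lambda\ge\lambda^{-3}\overline h$ gives the bound on $J$. ∎

The Example of Section III satisfies these hypotheses with $\delta=O(\Delta)$. For that class, the rescaled output obeys the constraints between the nodes as well, and its traversal time has relative error $O(\Delta)$.

## VIII. Lower Bounds

This section shows that the order in Theorem 2 cannot be improved. Fix moduli $\phi,\omega$ and the interval $[0,\ell]$. Put
$$H=\Psi_\ell(2\omega(\ell)),\qquad B=\phi(H)+\omega(\ell).$$
Let $\mathcal K$ be the class of continuous problems with these $B$ and $\omega$, one piece, and $c_a=c_b=\infty$, that satisfy $S(\phi,\infty)$ and have two strictly ordered feasible functions. On $\mathcal K$, Algorithm 1 has error at most $4(4+\ell)\Psi_\ell(\delta)$.

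**Theorem 5.**

a) There is $c=c(\phi,\omega,\ell)>0$ with the following property. On any uniform discretization, every deterministic procedure that estimates $\overline h(\ell)$ from $\Omega(s_0),\dots,\Omega(s_n)$ has error at least $c\,\Psi_\ell(\delta)$ on some problem in $\mathcal K$.

b) Let $0<\theta<1$. Every deterministic procedure that estimates $\overline h(\ell)$ from $\Omega$ at $n$ adaptively chosen points has, on some problem in $\mathcal K$, error at least
$$\tfrac12\,\Psi_{(1-\theta)\ell}\Big(\omega\Big(\frac{\theta\ell}{2n+2}\Big)\Big).$$

c) Algorithm 1 converges on every problem in $\mathcal K$ if and only if $\phi$ is Osgood. If $\phi$ is not Osgood, there is one problem in $\mathcal K$ on which its error is bounded away from zero for all sufficiently fine discretizations.

*Proof.* For continuous functions $\mu,\nu$, let $Q(\mu,\nu)$ be the problem with
$$B_u=\mu,\qquad B_l=\mu-H,\qquad f^+(s,h)=\nu(s)-\phi(\mu(s)-h),\qquad f^-(s,h)=\nu(s)-\phi(H).$$
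Subadditivity of $\phi$ gives (4). The set $\Omega(s)$ is a fixed set translated by $(\mu(s),\nu(s))$, so (A2) holds whenever $\mu$ and $\nu$ have modulus $\omega$.

For (a) and (b) we use the standard adversary argument [16]. Given $I=(t,t+\tau)\subset[0,\ell]$, put $\zeta(s)=\omega(\operatorname{dist}(s,\mathbb R\setminus I))$. Consider
$$P_0=Q(2H,0),\qquad P_1=Q(2H-\zeta,0).$$
The functions $2H-\Psi_s(x)$ with $\omega(\ell)\le x\le2\omega(\ell)$ are feasible for both. Thus both problems belong to $\mathcal K$. Their data agree outside $I$, and the optimum of $P_0$ is the constant $2H$.

If $h$ is feasible for $P_1$, then $d=2H-h$ is nondecreasing and is at least $\omega(\tau/2)$ at the midpoint of $I$. After $I$, it satisfies $d'\ge\phi(d)$. The two optima therefore differ at $\ell$ by at least
$$\Psi_{\ell-t-\tau}(\omega(\tau/2)). \tag{9}$$
A procedure with no sample in $I$ errs by at least half of (9) on one of the two problems.

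(a) Take $I=(0,\Delta)$ and $x=\omega(\Delta/2)$. Concavity of $\omega$ gives $\delta\le Cx$ with $C=2+2B\ell/\omega(\ell)$. Since $\Psi_\ell(x)\le H$ and $\phi(H)\le B$,
$$\Psi_\ell(\delta)\le C\Psi_\ell(x)\le C\big(\Psi_{\ell-\Delta}(x)+B\Delta\big)\le C(1+C)\Psi_{\ell-\Delta}(x).$$

(b) Run the procedure on $P_0$. Some open subinterval of $(0,\theta\ell)$ of length $\theta\ell/(n+1)$ contains no sample. Use it as $I$.

(c) Sufficiency is Theorem 2. Suppose $\phi$ is not Osgood. Let $\mu(s)=2H+\epsilon s^2$, with $\epsilon>0$ so small that $\mu$ and $\mu'$ have modulus $\omega$, and consider $Q(\mu,\mu')$. Its optimum is $\mu$, and $\mu(s)-\Psi_s(\omega(\ell))$ is also feasible. Hence it belongs to $\mathcal K$.

The errors $d_i=\mu(s_i)-\hat h_i\ge0$ satisfy
$$d_{i+1}\ge d_i+\epsilon\Delta_i^2+\Delta_i\,\phi(\min\{d_i,H\}).$$
We may assume $d_n\le H$. Call step $i$ *doubling* if $d_{i+1}\ge2d_i$. Number the doubling steps $k=0,1,\dots$ from the last one. The $k$th satisfies $\epsilon\Delta_i^2\le d_{i+1}\le2^{-k}H$. Their total length is therefore at most
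$$\sum_{k\ge0}\min\Big\{\Delta,\sqrt{2^{-k}H/\epsilon}\Big\},$$
which tends to zero with $\Delta$. Every other step satisfies
$$\int_{d_i}^{d_{i+1}}\frac{dy}{\phi(y)}\ge\frac{\Delta_i\phi(d_i)}{\phi(2d_i)}\ge\frac{\Delta_i}{2}.$$
Thus $\int_0^{d_n}dy/\phi(y)\ge\ell/4$ for small $\Delta$. Since $1/\phi$ is integrable at $0$, this bounds $d_n$ away from zero. ∎

For linear $\phi$, the problems in the proof are convex. Part (b) then shows that the order $\omega(1/n)$, attained by Algorithm 1 on uniform grids, is optimal even among deterministic adaptive procedures. For linear $\omega$ and $\phi(x)=Lx\log(1/x)$ near zero, the exact worst-case order on uniform grids is $\Delta^{\exp(-L\ell)}$.

The problem in part (c) meets every hypothesis of [6] except convexity. Convexity therefore cannot be dropped there without a replacement.

## IX. Convergence without the Slow-Down Condition

We close with two qualitative results. The first identifies exactly what must replace convexity if convergence is to survive a small tightening of the speed bound. The second inflates the constraints, in the spirit of [14], and needs only (A1), (A2) and feasibility.

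**Theorem 6.** Let $P$ be feasible.

a) Suppose $P$ is continuous, $\overline h>B_l$, and $f^\pm$ are Lipschitz in $h$ on compact subsets of $\{(s,h):B_l(s)<h<B_u(s)\}$. For small $\epsilon\ge0$, let $\hat h^\epsilon$ be the output with $B_u-\epsilon$ in place of $B_u$. Then $\|\hat h^\epsilon-\overline h\|_\infty\to0$ as $(\epsilon,\Delta)\to(0,0)$ if and only if $\overline h$ is a uniform limit of feasible functions lying strictly below $B_u$.

b) Run Algorithm 1 with $\tilde\Omega(s_i)=\{(h,v)\in\Omega_{3\delta}(s_i):|v|\le B\}$ in place of $\Omega(s_i)$. The output is $6\delta$-feasible for $P$ and converges uniformly to $\overline h$ as $\Delta\to0$.

*Proof.* (a) By uniform continuity, the tightened problems $P_\epsilon$ satisfy (A2) with a common modulus, which we use to define $\delta$. Fix $0<\kappa<\min(\overline h-B_l)$.

Suppose $g$ is feasible with $\overline h-\kappa\le g<B_u$. For small $\epsilon$, a fixed tube about $g$ lies inside the domain of $P_\epsilon$, and $f^\pm$ are Lipschitz in $h$ on it. Lemma 4 gives $\hat h^\epsilon\ge g-O(\delta)$, uniformly in $\epsilon$. For small $\Delta$ the output therefore lies above $B_l$. By Lemma 3(b) it is $3\delta$-feasible for $P_\epsilon$, and hence for $P$. Theorem 1(c) supplies the upper bound. Since $\kappa$ is arbitrary, convergence follows.

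Conversely, assume convergence. Fix $\epsilon>0$ such that $\|\hat h^\epsilon-\overline h\|_\infty\le\kappa$ on all sufficiently fine grids. These outputs lie above $B_l$, so they are $3\delta$-feasible for $P_\epsilon$. By Theorem 1(a), they have a subsequential limit that is feasible for $P_\epsilon$. It lies strictly below $B_u$ and within $\kappa$ of $\overline h$.

(b) Each $\tilde\Omega(s_i)$ is compact, and its sections over $[B_l(s_i)-3\delta,B_u(s_i)+3\delta]$ are nonempty subintervals of $[-B,B]$. Lemmas 2 and 3(a) use only these properties of the constraint sets.

By Lemma 1, the sequence $y_i=\overline h(s_i)$ satisfies (3) for $\tilde\Omega$. Hence $\hat h_i\ge\overline h(s_i)$ for all $i$, and $\hat h\ge\overline h-\delta/2$. Lemma 3(a) gives $(\hat h_i,\hat v_i)\in\tilde\Omega_{2\delta}(s_i)\subset\Omega_{5\delta}(s_i)$. By Lemma 1(a), $\hat h$ is $6\delta$-feasible. Theorem 1(c) completes the proof. ∎

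## X. Conclusion

Under (A1), (A2) and the slow-down condition, the backward-forward algorithm has error $O(\Psi_\ell(\delta))$ once this bound falls within the range of the condition. This order is optimal in the worst case on uniform grids, and Osgood's condition separates the classes on which the algorithm always converges from those on which it can fail. For bounded convex constraints of the form (1), with Lipschitz coefficients and a margin at rest, one rescaling of the output gives a feasible motion whose traversal time has relative error $O(\Delta)$.
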